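\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\mi}{\mathbb I}
\newcommand{\kld}{\mathbb D}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sC}{\mathsf C}
\newcommand{\sF}{\mathsf F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sM}{\mathsf M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\bX}{\mathbf X}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}

\begin{document}

\title{Covert Communication via Imperfect Channel State Information: The Throughput--Key Trade-off of Gaussian Channels with a Strong Warden}
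\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that hides from a warden with a better channel than its receiver normally needs a secret key. We ask how much of this key can be replaced by a channel state that the transmitter knows and the receiver sees only through noise. We study Gaussian channels with a finite i.i.d.\ state that may cause fading and interference at the receiver, but not at the warden. Both may hold estimates of the state, the receiver's being of full support. In the limit where the warden's noise vanishes, we determine the exact trade-off between the square-root-law throughput and the key length, including the keyless case. We do so for causal and strictly causal state information, and for non-causal state information when there is no fading or interference. The optimal codes extract no key: they multiply the codeword by a function of the states. With strictly causal state information and a warden who has no estimate, the fraction of the keyed throughput that survives without a key is the squared maximal correlation between the state and the receiver's observation. The converse rests on a tensorization inequality for conditional expectations that remains valid when the states are conditioned on arbitrary side information. We also find in closed form the keyless covert capacity of the Gaussian dirty-paper channel with no power constraint, a noisy state estimate at the receiver, and a warden with no more noise than the receiver.
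\end{abstract}

\section{Introduction}
In covert communication, a message must reach a receiver while a warden remains unable to tell whether anything was sent. Over $n$ uses of a Gaussian channel the message can have on the order of $\sqrt n$ bits \cite{BGT,WWZ}. Unless the receiver has the better channel, this takes a secret key whose length is also of order $\sqrt n$ \cite{Bloch}; see \cite{BSW} for the trade-off between the two lengths over discrete channels without state. If the warden is close to the transmitter, the key is many times longer than the message.

Lee \emph{et al.} \cite{Lee} showed that channel state information (CSI) at the transmitter can yield positive covert rates, and found the capacity when the key is long enough. ZivariFard, Bloch and Nosratinia \cite{ZBN} proposed to obtain the key from the state itself. They characterized the capacity when both legitimate terminals know the state. When the receiver does not, they gave inner bounds based on Wyner--Ziv key generation, which have since been extended to action-dependent and quantum states \cite{ZW,ZCW}. The extra constraint in the outer bounds of \cite{ZBN} is met by a constant auxiliary variable, so those bounds do not register the absence of a key. Their work thus raises the question of what a state is worth as a key when the receiver knows it imperfectly.

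Key generation has a basic difficulty here. Noisy observations must be reconciled, and each nat of reconciliation yields a bounded amount of key, governed by a strong data processing constant \cite{LCV}. The reconciliation message must itself be covert, and with a code that ignores the state its cost in key grows without bound as the warden gets stronger. This suggests that imperfect CSI is of no use against a strong warden.

This paper shows that it can be of much use, and determines exactly how much. We consider Gaussian channels with a finite state that acts on the receiver's signal but not on the warden's. Let $\sigma^2$ be the warden's noise variance.
\begin{itemize}
\item Theorems~\ref{thm:C} and~\ref{thm:SC} give the limit as $\sigma\to0$ of the normalized throughput, at every key length, for causal and strictly causal CSI. The fading, the interference and the warden's estimate of the state are arbitrary, and the receiver's estimate is any channel with positive entries. The limit is achievable at every $\sigma$.
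\item Theorem~\ref{thm:NC} does the same for non-causal CSI when there is no fading or interference.
\item Theorem~\ref{thm:DP} concerns positive rates and involves no limit in the noise. It gives the keyless covert capacity of the Gaussian channel of \cite{Lee}, without a power constraint, when the receiver has a noisy Gaussian estimate of the state and at least as much noise as the warden.
\end{itemize}

Our codes mask the codeword with a function of the states and leave the receiver's estimation errors to the channel code. Masking with a noisy source goes back to Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC}, and a mask that depends only on the current state is a Shannon strategy, as used in \cite{Lee,ZBN}. The main contribution is the converse. It has to exclude codes that hide quantization or reconciliation indices in the signal, and given such indices the states are no longer independent. Lemma~\ref{lem:main} handles this. Its proof combines the orthogonal decomposition of Efron and Stein \cite{ES} with two known ways of removing correlations: revealing random coordinates \cite{Montanari,RT} and revealing a Gaussian observation \cite{Eldan,EAM}.

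\section{Preliminaries}
Logarithms are natural. We write $|\cdot|$ for a Euclidean norm, and $\fro{\cdot}$ and $\op{\cdot}$ for the Frobenius and operator norms. If $\sF\succeq0$ acts on a Euclidean space $\cL$ and $x\in\cL^N$, then $|x|_{\sF}^2\triangleq\sum_i\langle x_i,\sF x_i\rangle$.

The state $S$ has a law $Q_S$ of full support on a finite set $\mathcal S$. Let $\cH=L^2(Q_S)$, and let $\cH_0$ be its subspace of zero-mean functions. For any observation $T$ of $S$, define the self-adjoint operator $\sC_T$ on $\cH_0$ by
\[
\langle g,\sC_Tg\rangle=\E\big[\E[g(S)|T]^2\big].
\]
Its norm is the squared maximal correlation of $S$ and $T$.

Let $(S_i,B_i,W_i)$ be i.i.d.\ on a finite set. The receiver and the warden observe $Y_i=(Y_i',B_i)$ and $Z_i=(Z_i',W_i)$, respectively, where
\begin{equation}\label{eq:model}
Y_i'=h(S_i)X_i+a(S_i)+N_i,\qquad Z_i'=X_i+\sigma N_i'.
\end{equation}
The functions $h,a:\mathcal S\to\mathbb R$ are arbitrary, and the noises are independent standard Gaussians. We assume that $Q_{B|S}(b|s)>0$ for all $b,s$. A constant $B$, which means no CSI at the receiver, is allowed. Nothing is assumed about $W$.

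The innocent input is $0$. Under it the warden's output has law $Q_0$, and the receiver sees $Y^\circ=(a(S)+N,B)$. Put
\begin{equation}\label{eq:rhoJ}
\rho^2\triangleq\op{\sC_{Y^\circ}},\qquad J\triangleq\E\big[\E[h(S)N|Y^\circ]^2\big].
\end{equation}
Here $J$ is the Fisher information of the receiver's channel at input $0$. Every state has positive posterior probability given $Y^\circ$, so $\rho<1$.

The message $M\in\mathcal M$ and the key $K\in\mathcal K$ are uniform, and independent of each other and of the channel. The input $X_i$ is a function of $M$, $K$, private randomness $\Omega$, and either $S^n$ (non-causal CSI), $S^i$ (causal CSI) or $S^{i-1}$ (strictly causal CSI). The decoder sees $(K,Y^n)$, and the warden knows the code. Fix $\delta>0$. A throughput $L$ is achievable with key throughput $R_K\ge0$ if there are codes with vanishing average error probability and
\[
\kld(P_{Z^n}\|Q_0^{\otimes n})\le\delta,\qquad
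\liminf_{n\to\infty}\frac{\log|\mathcal M|}{\sqrt{n\delta}}\ge L,\qquad
\limsup_{n\to\infty}\frac{\log|\mathcal K|}{\sqrt{n\delta}}\le R_K.
\]
The suprema of achievable throughputs are $L_{\rm NC}(\sigma,R_K)$, $L_{\rm C}(\sigma,R_K)$ and $L_{\rm SC}(\sigma,R_K)$.

We now state the inequality behind the converse. Given states $S_\cI=(S_j)_{j\in\cI}$ and a channel $T$ with input alphabet $\mathcal S$, let $T[u]\triangleq(\cJ,(T_j)_{j\in\cJ})$. Here $\cJ$ contains each $j\in\cI$ independently with probability $u$, and $T_j$ is the output for input $S_j$. The set $\cJ$ and the channel noise are independent of everything else.

\begin{lemma}[Tensorization under Side Information]\label{lem:main}
Let $V$ and $W$ be channels from $\mathcal S$ to finite sets, with all entries of $V$ positive. Let $\sF_V,\sF_W\succeq0$ and $\sF_S\succ0$ act on a finite-dimensional space $\cL$, and suppose that
\begin{equation}\label{eq:hyp}
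\sF_V\otimes\sC_V^{\otimes k}\preceq\sF_W\otimes\sC_W^{\otimes k}+\sF_S\otimes I\qquad\text{for all }k\ge0.
\end{equation}
For all $0<u<u'<1$ and $\epsilon>0$ there is $\Lambda<\infty$ with the following property. Let $\cI$ be finite, $N\ge1$ and $\Delta>0$. Let $(\Theta,S_\cI,X)$ have any joint law such that $S_\cI$ is i.i.d.\ $Q_S$, $\mi(\Theta;S_\cI)\le\Delta$, and $X\in\cL^N$ is square integrable. Then one can generate $\Theta'$ from $(\Theta,S_\cI,X)$ so that $\mi(\Theta';S_\cI,X|\Theta)\le\Lambda\Delta$ and
\begin{equation}\label{eq:lem}
\E\big|\E[X|\Theta,V[u]]\big|_{\sF_V}^2\le\E\big|\E[X|\Theta,\Theta',W[u']]\big|_{\sF_W}^2+\E|X|_{\sF_S}^2+\epsilon\,\E|X|^2.
\end{equation}
\end{lemma}

For constant $\Theta$, inequality \eqref{eq:lem} follows from the Efron--Stein decomposition, like the tensorization of maximal correlation \cite{Wits}. The point of the lemma is that $\Theta$ is arbitrary and that $\Lambda$ does not depend on $\cI$, $N$ or $\Delta$. The proof is in Appendix~\ref{app:lemma}.

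\section{Imperfect Channel State Information and a Strong Warden}
\subsection{Causal Channel State Information}
A \emph{mask} of memory $k\ge0$ is a function $\varphi:\mathcal S^{k+1}\to\mathbb R^l$, for any $l$. Its first argument stands for the current state and the others for earlier states. Take independent copies of $(S,N,Y^\circ,W)$ indexed by $0,\dots,k$, write $\varphi=\varphi(S_0,\dots,S_k)$, and define
\begin{align*}
\beta(\varphi)&\triangleq\E\big|\E[h(S_0)N_0\,\varphi\,|\,Y_0^\circ,\dots,Y_k^\circ]\big|^2,\\
\kappa(\varphi)&\triangleq\E\big|\E[\varphi\,|\,W_0,\dots,W_k]\big|^2,\\
\pi_\varphi(w)&\triangleq\E\big[|\varphi|^2\,\big|\,W_0=w\big].
\end{align*}
For a function $\omega$ of $W$, let $\|\omega\|^2\triangleq\E[\omega(W)^2]$.

\begin{theorem}\label{thm:C}
Let
\begin{equation}\label{eq:PhiC}
\Phi_{\rm C}(R_K)\triangleq\sup\big\{\beta(\varphi):\ \kappa(\varphi)\le R_K,\ \|\pi_\varphi\|\le1\big\},
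\end{equation}
where $\varphi$ ranges over masks of every memory. For the channel \eqref{eq:model} with causal CSI and every $R_K\ge0$,
\[
\lim_{\sigma\to0}\frac{L_{\rm C}(\sigma,R_K)}{\sigma^2}=\inf_{\sigma>0}\frac{L_{\rm C}(\sigma,R_K)}{\sigma^2}=\Phi_{\rm C}(R_K).
\]
\end{theorem}

\begin{remark}[Interpretation]
The quantity $\beta(\varphi)$ is the signal energy that the receiver can collect coherently. The quantity $\kappa(\varphi)$ is the energy that the warden could collect if it knew the codeword, and the key must cover it. The constraint on $\pi_\varphi$ defeats an energy detector that weights each sample according to the warden's current estimate.
\end{remark}

The proof is in Appendix~\ref{app:main}. The encoder is deterministic, and for $R_K=0$ it uses no key at all, not even a seed.

\subsection{Strictly Causal Channel State Information}
Now the mask cannot depend on $S_0$, and \eqref{eq:PhiC} simplifies.

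\begin{theorem}\label{thm:SC}
Let
\begin{equation}\label{eq:PhiSC}
\Phi_{\rm SC}(R_K)\triangleq J\,\sup\Big\{\E\big|\E[\varphi|Y_1^\circ,\dots,Y_k^\circ]\big|^2:\ \E\big|\E[\varphi|W^k]\big|^2\le R_K,\ \E|\varphi|^2\le1\Big\},
\end{equation}
where the supremum is over $k\ge0$ and vector-valued $\varphi=\varphi(S_1,\dots,S_k)$. For the channel \eqref{eq:model} with strictly causal CSI and every $R_K\ge0$,
\[
\lim_{\sigma\to0}\frac{L_{\rm SC}(\sigma,R_K)}{\sigma^2}=\inf_{\sigma>0}\frac{L_{\rm SC}(\sigma,R_K)}{\sigma^2}=\Phi_{\rm SC}(R_K).
\]
\end{theorem}

\subsection{Non-causal Channel State Information}
\begin{theorem}\label{thm:NC}
Let $h\equiv1$ and $a\equiv0$ in \eqref{eq:model}, so that $J=1$. For every $R_K\ge0$,
\[
\lim_{\sigma\to0}\frac{L_{\rm NC}(\sigma,R_K)}{\sigma^2}=\inf_{\sigma>0}\frac{L_{\rm NC}(\sigma,R_K)}{\sigma^2}=\Phi_{\rm SC}(R_K).
\]
\end{theorem}
Theorems~\ref{thm:SC} and~\ref{thm:NC} are proved together with Theorem~\ref{thm:C} in Appendix~\ref{app:main}.

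\subsection{Evaluation and the Keyless Case}
For a fixed memory, \eqref{eq:PhiC} and \eqref{eq:PhiSC} are semidefinite programs in the Gram matrix of the values of $\varphi$. The next lemma shows that these programs converge geometrically, and gives the dual form used in the converse.

\begin{lemma}\label{lem:dual}
Let $\Phi$ be $\Phi_{\rm C}$ or $\Phi_{\rm SC}$. In the second case consider only masks that do not depend on $S_0$.
\begin{enumerate}
\item[(a)] Restricting the memory to $k$ lowers the supremum by at most $\rho^{2(k+1)}\max_sh(s)^2$.
\item[(b)] For every $R_K\ge0$ and $\epsilon_0>0$ there are $\lambda\ge0$ and a function $\omega\ge0$ such that $\lambda R_K+\|\omega\|\le\Phi(R_K)+\epsilon_0$ and
\begin{equation}\label{eq:dual}
\beta(\varphi)\le\lambda\kappa(\varphi)+\E[\omega(W)\pi_\varphi(W)]\qquad\text{for all masks }\varphi.
\end{equation}
For $\Phi_{\rm SC}$ one can take $\omega$ constant.
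\end{enumerate}
\end{lemma}
\begin{proof}
Split $\cH$ into the constants and $\cH_0$ in each earlier-state argument. The resulting Efron--Stein components of $\varphi$ contribute additively to $\beta$, $\kappa$ and $\pi_\varphi$. A component $\varphi'$ that involves $j$ earlier states has $\beta(\varphi')\le\rho^{2j}\max_sh(s)^2\,\E|\varphi'|^2$, and $\E|\varphi|^2\le\|\pi_\varphi\|\le1$. Discard the components with $j>k$. Relabel the arguments of the others and list them as separate coordinates of one mask of memory $k$. This proves (a).

For a fixed memory the feasible Gram matrices form a compact set, so (a) implies that $\Phi$ is right-continuous. Pick $R'>R_K$ with $\Phi(R')\le\Phi(R_K)+\epsilon_0$. Masks can be scaled and concatenated, so the triples $(\beta,\kappa,\pi)$ that they attain form a convex cone. This cone misses the open convex set $\{\beta>\Phi(R'),\ \kappa<R',\ \|\pi\|<1\}$. Hence some nonzero functional $\alpha\beta-\lambda\kappa-\E[\omega\pi]$ is nonpositive on the cone and nonnegative on that set. The latter property gives $\alpha,\lambda\ge0$ and $\alpha\Phi(R')\ge\lambda R'+\|\omega\|$. So $\alpha>0$, and we normalize to $\alpha=1$. Since $\pi_\varphi\ge0$, we may replace $\omega$ by its positive part. If every $\pi_\varphi$ is constant, we may then replace $\omega$ by its mean.
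\end{proof}

\begin{corollary}\label{cor:keyless}
Suppose that $W$ is independent of $S$. Let $J_1$ be the maximum of $\E\big[\E[g(S)h(S)N|Y^\circ]^2\big]$ over unit vectors $g\in\cH$, and let $J_0$ be its maximum over $g\in\cH_0$ with $|g|\le1$. With a long key, meaning $R_K\ge1$, we have $\Phi_{\rm SC}=J$ and $\Phi_{\rm C}=J_1$. With no key,
\[
\Phi_{\rm SC}(0)=\rho^2J,\qquad\Phi_{\rm C}(0)=\max\{J_0,\ \rho^2J_1\}.
\]
\end{corollary}
\begin{proof}
The constraints are $|\E\varphi|^2\le R_K$ and $\E|\varphi|^2\le1$, and the first is void for $R_K\ge1$. In the causal case, the component of $\varphi$ that involves no earlier state yields at most $J_1$ per unit of energy, and at most $J_0$ if $\E\varphi=0$. The other components yield at most $\rho^2J_1$. These values are attained by masks $g(S_0)$ and $g(S_0)g'(S_1)$, with $g'$ a top eigenvector of $\sC_{Y^\circ}$. In the strictly causal case $g$ must be constant.
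\end{proof}

\begin{remark}[Comparison with Key Generation]
The efficiency of key generation is governed by the strong data processing constant \cite{LCV}, which can be strictly larger than $\rho^2$ \cite{AGKN}. Corollary~\ref{cor:keyless} shows that the maximal correlation is the right constant for covert communication against a strong warden.
\end{remark}

\section{Examples}
In the first example all three parties have state information. In the second, the receiver learns about the state only from the interference that it suffers.

\subsection{Binary Symmetric Estimates}
Let $h\equiv1$ and $a\equiv0$. Let $S$ be uniform on $\{\pm1\}$, and let $B$ and $W$ be outputs of binary symmetric channels with $\E[SB]=\rho$ and $\E[SW]=\tau$, where $0<\tau<\rho<1$.

\begin{proposition}
For all three kinds of CSI, the limit of $L(\sigma,R_K)/\sigma^2$ as $\sigma\to0$ is, for $0<R_K\le1$, the piecewise linear function of $R_K$ with vertices $(\tau^{2k},\rho^{2k})$, $k=0,1,2,\dots$.
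\end{proposition}
\begin{proof}
By Theorems~\ref{thm:SC} and~\ref{thm:NC}, all three limits equal $\Phi_{\rm SC}$. If $\varphi$ has Fourier weight $w_k$ in degree $k$, then $\beta=\sum_kw_k\rho^{2k}$ and $\kappa=\sum_kw_k\tau^{2k}$, with $\sum_kw_k\le1$. The origin and the points $(\tau^{2k},\rho^{2k})$ lie on the increasing, strictly concave curve $t\mapsto t^{\log\rho/\log\tau}$.
\end{proof}

The $k$th vertex is reached by multiplying each code symbol by a product of $k$ states, so no bounded memory gives the whole trade-off. Codes that ignore the state give only the line through the origin and $(1,1)$. For $\rho^2=0.99$ and $\tau^2=0.5$, the choice $k=10$ keeps $90\%$ of the throughput with less than a thousandth of the key.

\subsection{Binary Additive State}
Let $Y'=X+bS+N$, with $S$ uniform on $\{\pm1\}$, and let $B$ and $W$ be constant. With $Y^\circ=bS+N$, put $J_0=\E[(Y^\circ\tanh(bY^\circ)-b)^2]$.

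\begin{proposition}
For this channel, $\rho^2=\E[\tanh^2(bY^\circ)]$ and $J=1-b^2(1-\rho^2)$. The keyless limits are $\Phi_{\rm SC}(0)=\rho^2J$ and $\Phi_{\rm C}(0)=\max\{J_0,\rho^2J\}$.
\end{proposition}
\begin{proof}
We have $\E[S|Y^\circ]=\tanh(bY^\circ)$ and $J=1-\E\operatorname{Var}(N|Y^\circ)=1-b^2\,\E\operatorname{Var}(S|Y^\circ)$. The function $\E[N|Y^\circ]$ is odd, while $\E[SN|Y^\circ]=Y^\circ\tanh(bY^\circ)-b$ is even. They are therefore orthogonal, and $J_1=\max\{J,J_0\}$. Now apply Corollary~\ref{cor:keyless}.
\end{proof}

\section{Positive Rates with Imperfect Channel State Information}
If the state also interferes at the warden, the transmitter can cancel it and send a signal in its place \cite{Lee}. Consider
\begin{equation}\label{eq:DP}
Y_i'=X_i+S_i+\sigma_bN_i,\qquad B_i=\rho S_i/\sqrt T+\sqrt{1-\rho^2}\,N_i'',\qquad Z_i=X_i+S_i+\sigma_wN_i',
\end{equation}
where $S_i\sim\mathcal N(0,T)$ is i.i.d.\ with $T>0$, and the noises are independent standard Gaussians. The receiver sees $(Y_i',B_i)$, the warden sees $Z_i$, and there is no power constraint. The keyless covert capacity is the supremum of rates $\frac1n\log|\mathcal M|$ at which the error probability and $\kld(P_{Z^n}\|Q_0^{\otimes n})$ can both tend to $0$ with no key, where now $Q_0=\mathcal N(0,T+\sigma_w^2)$.

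\begin{theorem}\label{thm:DP}
Let $\sigma_b\ge\sigma_w>0$ and $0<\rho\le1$. The keyless covert capacity of the channel \eqref{eq:DP}, with causal or non-causal CSI at the transmitter, is
\begin{equation}\label{eq:DPcap}
\frac12\log\left(1+\frac{T}{\sigma_w^2+(\sigma_b^2-\sigma_w^2)/\rho^2}\right).
\end{equation}
\end{theorem}

\begin{remark}[Interpretation]
With a long key and enough power, the channel of \cite{Lee} has covert capacity $\frac12\log(1+T/\sigma_b^2)$. Replacing the key by an estimate of correlation $\rho$ multiplies the receiver's excess noise over the warden by $1/\rho^2$.
\end{remark}
The proof is in Appendix~\ref{app:DP}. The optimal code again generates no key. It fills the channel with the codeword plus a rotated copy of earlier states.

\section{Conclusion}
For the Gaussian channels studied here, imperfect CSI has an exact value as a substitute for a secret key, and that value is reached without reconciliation. Theorems~\ref{thm:C}--\ref{thm:NC} are limits, with $n\to\infty$ taken before $\sigma\to0$. They do not give the throughput at a fixed $\sigma$, and when $\Phi(0)=0$ they say only that the keyless throughput is $o(\sigma^2)$. We have not determined the non-causal limit in the presence of fading or interference, where Gel'fand--Pinsker binning may help, nor the capacity of the general discrete channels of \cite{ZBN}.

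\appendices

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}
The idea is that the derivative in $u$ of the left side of \eqref{eq:lem} is approximately a quantity of the same kind, for a vector with one more tensor factor. After enough derivatives the inequality is trivial.

\subsection{Notation and Induction Hypothesis}
Let $T$ range over $V$, $W$ and the identity channel, which we denote by $S$. Let $e(s)$ list an orthonormal basis of $\cH_0$, and put $e_j=e(S_j)$ and $b_0=\max_s|e(s)|$. Likewise let $f$ list an orthonormal basis of the zero-mean functions of the output of $T$, and put $f_j=f(T_j)$. Then $\E[f_j|S_j]=\sA e_j$ for a contraction $\sA$ with $\sA^\top\sA=\sC_T$. We also write $\sA$ for its blockwise action on several sites.

We use three standard inequalities. They follow from $\Cov(X,\zeta)=\Cov(X)^{1/2}\,\mathsf U\,\Cov(\zeta)^{1/2}$ with $\op{\mathsf U}\le1$:
\begin{equation}\label{eq:cov}
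\begin{gathered}
\op{\Cov(X,\zeta)}^2\le\op{\Cov X}\op{\Cov\zeta},\qquad
\fro{\Cov(X,\zeta)}^2\le\tr(\Cov X)\op{\Cov\zeta},\\
\fro{\Cov(X,\zeta)}^2\le\fro{\Cov X}\fro{\Cov\zeta}.
\end{gathered}
\end{equation}

For $X\in(\cL\otimes\cH_0^{\otimes k})^N$, write $|X|_T$ for the seminorm of $\sF_T\otimes\sC_T^{\otimes k}$, and set
\[
G_T(\Theta,u)\triangleq\E\big|\E[X|\Theta,T[u]]\big|_T^2.
\]
We prove the following statement by downward induction on $k$.

\emph{Statement $(P_k)$:} For all $\alpha>1$, $u_0\in(0,1/\alpha)$ and $\epsilon>0$ there is $\Lambda$ such that the following holds. For every $(\Theta,S_\cI,X,\Delta)$ as in the lemma, but with $X\in(\cL\otimes\cH_0^{\otimes k})^N$, there is $\Theta'$ with $\mi(\Theta';S_\cI,X|\Theta)\le\Lambda\Delta$ and
\[
G_V(\Theta,u)\le G_W((\Theta,\Theta'),\alpha u)+G_S((\Theta,\Theta'),\alpha u)+\epsilon\,\E|X|^2\qquad\text{for all }u\le u_0.
\]

The lemma follows from $(P_0)$, since $G_S\le\E|X|_{\sF_S}^2$. As $V$ is positive, $\op{\sC_V}<1$. So for all large $k$ we have $\sF_V\otimes\sC_V^{\otimes k}\preceq\sF_S\otimes I$, and $(P_k)$ holds by Jensen's inequality with $\Theta'$ constant.

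Assume $(P_{k+1})$, and normalize $\E|X|^2=1$. Choose an integer $m\ge2$ with $\alpha_1\triangleq m/(m-1)<\alpha$. Let $\Lambda'$ be the constant of $(P_{k+1})$ for the parameters $\alpha/\alpha_1$, $\alpha_1u_0$ and $\epsilon/(8mb_0^2)$. A number $\eta\in(0,1)$ will be chosen last. The constants in $O(\cdot)$ may depend on $\Lambda'$ and the other parameters, but not on $\eta$, $\Delta$, $\cI$, $N$ or the joint law.

\subsection{The Derived Vectors}
Let $\mathcal P$ assign each site independently and uniformly to one of $m$ groups $\cI_1,\dots,\cI_m$. The subscript $-g$ refers to the sites outside $\cI_g$. Let $\Xi_t=\sqrt t\,X+(\text{standard Gaussian noise})$. For any side information $F$ independent of this noise,
\[
\frac{d}{dt}\,\E\tr\Cov(X|F,\Xi_t)=-\E\fro{\Cov(X|F,\Xi_t)}^2
\]
\cite{PP,EAM}. Hence $\int_0^\infty\E\fro{\Cov(X|F,\Xi_t)}^2dt\le1$. It follows that for some $t\in[\Delta,\Delta e^{(m+1)/\eta}]$, the variables $\Theta_1\triangleq(\Theta,\Xi_t)$ and $\cF_g\triangleq(\Theta_1,\mathcal P,S_{-g})$ satisfy
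\begin{equation}\label{eq:pin}
\sum_{g=1}^m\E\fro{\Cov(X|\cF_g)}^2+\int_0^1\E\fro{\Cov(X|\Theta_1,V[v])}^2\,dv\le\frac\eta t.
\end{equation}
Also $\mi(\Theta_1;S_\cI)\le\Delta+t/2\le2t$.

Fix $g$ and let $\mathbf e=(e_j)_{j\in\cI_g}$. Given $\cF_g$, let $\Sigma$ be the covariance of $\mathbf e$, and let $\Pi$ be the spectral projection of $\Sigma$ onto the eigenvalues above $4b_0^2$. Split
\[
\mathbf e=\mathbf e'+\mathbf e'',\qquad\mathbf e'\triangleq(I-\Pi)(\mathbf e-\E[\mathbf e|\cF_g]).
\]
Given $\cF_g$, the vector $\mathbf e'$ has mean zero, has covariance at most $4b_0^2I$, and is uncorrelated with $\mathbf e''$.

To bound $\mathbf e''$, let $D$ be the divergence of the law of $S_{\cI_g}$ given $\cF_g$ from the product law, so that $\E D\le2t$. Under the product law, $\E e^{\langle z,\mathbf e\rangle}\le e^{b_0^2|z|^2/2}$ by Hoeffding's lemma. Averaging over Gaussian $z$ gives $\E\exp(|\Pi\mathbf e|^2/4b_0^2)\le2^{r/2}$ for a fixed projection of rank $r$. The Donsker--Varadhan inequality then gives
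\begin{equation}\label{eq:subg}
\big|\E[\mathbf e|\cF_g]\big|^2\le2b_0^2D,\qquad\tr(\Pi\Sigma)\le4b_0^2(D+r/2).
\end{equation}
Since $4b_0^2r\le\tr(\Pi\Sigma)$, we get $\tr(\Pi\Sigma)\le8b_0^2D$. Therefore
\begin{equation}\label{eq:bad}
\E|\mathbf e''|^2=O(t).
\end{equation}

Next let $\Pi'$ be the spectral projection of $\Cov(X|\cF_g)$ onto the eigenvalues above $\sqrt\eta/t$. By \eqref{eq:pin}, $\E\tr(\Pi'\Cov(X|\cF_g))\le\sqrt\eta$. Define the matrix
\[
X_g\triangleq(I-\Pi')\,\E[X\mathbf e'^\top|\cF_g].
\]
By \eqref{eq:cov},
\begin{equation}\label{eq:Xg}
\op{X_g}^2\le\frac{4b_0^2\sqrt\eta}{t},\qquad\E\fro{X_g}^2\le4b_0^2,\qquad\E\fro{\E[X\mathbf e'^\top|\cF_g]-X_g}^2\le4b_0^2\sqrt\eta.
\end{equation}

View $X_g$ as a vector with $N|\cI_g|$ entries in $\cL\otimes\cH_0^{\otimes(k+1)}$. For each value of $\mathcal P$, apply $(P_{k+1})$ to $(\Theta_1,S_{-g},X_g)$ with information bound $2t$. As $X_g$ is a function of $\cF_g$, the resulting side information $R_g$ is generated from $\cF_g$. We use independent randomness for different $g$. Put
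\[
\Theta'\triangleq(\Xi_t,\mathcal P,R_1,\dots,R_m),\qquad\Theta_2\triangleq(\Theta,\Theta').
\]
Then
\begin{equation}\label{eq:info}
\mi(\Theta';S_\cI,X|\Theta)\le(\tfrac12+2m\Lambda')\,t,\qquad\mi(\Theta_2;S_\cI)=O(t).
\end{equation}
For $T\in\{W,S\}$ let
\[
\Gamma_T(v)\triangleq\sum_g\E\big|\E[X_g|\Theta_1,\mathcal P,R_g,T_{-g}[v]]\big|_T^2,
\]
and define $\Gamma_V$ in the same way without $R_g$. By $(P_{k+1})$ and \eqref{eq:Xg},
\begin{equation}\label{eq:IH}
\Gamma_V(\alpha_1v)\le\Gamma_W(\alpha v)+\Gamma_S(\alpha v)+\epsilon/2\qquad(v\le u_0).
\end{equation}

It remains to compare $\Gamma_T$ with the derivative of $G_T$. In doing so we multiply $X$ and $X_g$ on the left by the square root of $\sF_T\otimes\sC_T^{\otimes k}$. This changes \eqref{eq:pin} and \eqref{eq:Xg} by constant factors only. It turns $|X|_T$ into $|X|$ and $|X_g|_T$ into $\fro{X_g\sA^\top}$. For side information $F$ that does not include the observation of site $j$, put
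\[
\iota_j(F)\triangleq\E\Big[\big|\E[X|F,T_j]-\E[X|F]\big|^2\,\Big|\,F\Big],\qquad b_j\triangleq\E[f_j|F].
\]
Given $F$, the output $T_j$ has density $1+\langle b_j,f\rangle$ with respect to its prior law. Differentiating the inclusion probabilities gives
\begin{equation}\label{eq:russo}
\frac{d}{dv}G_T(\Theta_i,v)=\sum_{j\in\cI}\E\,\iota_j\big(\Theta_i,T_{\cI\setminus\{j\}}[v]\big),\qquad i=1,2.
\end{equation}

\subsection{Upper Bound on the Derivative for $V$}
Let $v\le u_0$ and $F=(\Theta_1,\mathcal P,V_{-g}[\alpha_1v])$. The observed set contains each site independently with probability $(1-1/m)\alpha_1v=v$, and given this set $\mathcal P$ carries no further information. So \eqref{eq:russo} becomes
\begin{equation}\label{eq:russo1}
\frac{d}{dv}G_V(\Theta_1,v)=\sum_g\E\sum_{j\in\cI_g}\iota_j(F).
\end{equation}
Let $\mathbf f=(f_j)_{j\in\cI_g}$ and $\mathbf b=(b_j)_{j\in\cI_g}$. By \eqref{eq:subg} and Jensen's inequality, $\E|\mathbf b|^2=O(t)$. Let $\mathsf K=\Cov(X,\mathbf f|F)$, with column blocks $\mathsf K_j$. The density $1+\langle b_j,f\rangle$ is bounded below because $V$ is positive. Hence, with $Q_V$ the prior law of $V_j$,
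\begin{equation}\label{eq:iota}
\iota_j(F)=\sum_yQ_V(y)\frac{|\mathsf K_jf(y)|^2}{1+\langle b_j,f(y)\rangle}\le\big(1+O(|b_j|)\big)\fro{\mathsf K_j}^2.
\end{equation}
Since $F$ is generated from $\cF_g$, we have
\[
\mathsf K=\Cov(X,\sA\mathbf e|F)=\sM+\mathsf K'+\Cov(X,\sA\mathbf e''|F),\qquad\sM\triangleq\E[X_g|F]\sA^\top,
\]
where $\E\fro{\mathsf K'}^2=O(\sqrt\eta)$ by \eqref{eq:Xg}. We show that the last term is also small on average over $v$.

The function $d(v)=\mi(\Theta_1;V[v])$ is an increasing polynomial with $d(0)=0$ and $d(1)\le2t$. The $V_j$ are independent, so
\[
d''(v)=\sum_{i\ne j}\mi\big(V_i;V_j\,\big|\,\Theta_1,V_{\cI\setminus\{i,j\}}[v]\big)\ge0.
\]
Hence $\int_0^{u_0}d''\le d'(u_0)\le2t/(1-u_0)$. By Pinsker's inequality, the off-diagonal blocks of $\Cov(\mathbf f|F)$ have total expected squared norm $O(d''(v))$. The $j$th diagonal block is $I+O(|b_j|)$. Thus
\begin{equation}\label{eq:pinV}
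\int_0^{u_0}\E\fro{\Cov(\mathbf f|F)-I}^2\,dv=O(t).
\end{equation}
Let $\Sigma''=\Cov(\sA\mathbf e''|F)$. The vectors $\mathbf e'$ and $\mathbf e''$ are uncorrelated given $F$, so $\Sigma''\preceq\Cov(\sA\mathbf e|F)\preceq\Cov(\mathbf f|F)$. Therefore
\[
\fro{\Sigma''}^2\le\tr\big(\Sigma''\Cov(\mathbf f|F)\big)\le\tr\Sigma''+\fro{\Sigma''}\fro{\Cov(\mathbf f|F)-I},
\]
which gives $\fro{\Sigma''}^2\le2\tr\Sigma''+\fro{\Cov(\mathbf f|F)-I}^2$. By \eqref{eq:bad} and \eqref{eq:pinV}, $\int_0^{u_0}\E\fro{\Sigma''}^2dv=O(t)$. The last inequality in \eqref{eq:cov}, Cauchy--Schwarz and \eqref{eq:pin} now yield
\[
\int_0^{u_0}\E\fro{\Cov(X,\sA\mathbf e''|F)}^2\,dv=O\big(\sqrt{\eta/t}\cdot\sqrt t\,\big)=O(\sqrt\eta).
\]
The factors $1+O(|b_j|)$ are bounded and $\E\fro{\sM}^2=O(1)$. So replacing $\mathsf K_j$ by $\sM_j$ in \eqref{eq:iota} costs $O(\eta^{1/4})$ after summation, expectation and integration. Finally, by \eqref{eq:Xg},
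\begin{equation}\label{eq:weight}
\E\sum_j|b_j|\fro{\sM_j}^2=O\Big(\E\big[\op{\sM}\fro{\sM}|\mathbf b|\big]\Big)=O(\eta^{1/4}).
\end{equation}
Integrating \eqref{eq:russo1}, we obtain for $u\le u_0$
\begin{equation}\label{eq:up}
G_V(\Theta_1,u)\le G_V(\Theta_1,0)+\int_0^u\Gamma_V(\alpha_1v)\,dv+O(\eta^{1/4}).
\end{equation}

\subsection{Lower Bound on the Derivative for $W$ and $S$}
Let $T\in\{W,S\}$ and $v\le\alpha u_0$. Now take $F=(\Theta_2,T[v])$, with observed set $\cJ$. By \eqref{eq:russo},
\[
(1-v)\frac{d}{dv}G_T(\Theta_2,v)=\sum_g\E\sum_{j\in\cI_g\setminus\cJ}\iota_j(F).
\]
Fix $g$ and let $\sM=\E[X_g|\Theta_1,\mathcal P,R_g,T_{-g}[v]]\sA^\top$, which is a function of $F$. Using $\sM_j(f_j-b_j)$ as a predictor of $X-\E[X|F]$ gives
\begin{equation}\label{eq:pred}
\iota_j(F)\ge2\,\E\big[\langle X,\sM_j(f_j-b_j)\rangle\big|F\big]-\big(1+O(|b_j|)\big)\fro{\sM_j}^2.
\end{equation}
Let $\bar\sM$ and $\mathbf b$ consist of the blocks $\sM_j$ and $b_j$ for $j\in\cI_g\setminus\cJ$, padded with zeros. The argument for the first part of \eqref{eq:subg}, together with \eqref{eq:info}, gives $\E|\mathbf b|^2=O(t)$. So \eqref{eq:weight} holds for $\bar\sM$. The channel noise at unobserved sites is independent of $(X,F)$, so
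\[
\E\langle X,\bar\sM(\mathbf f-\mathbf b)\rangle=\E\langle X,\bar\sM\sA\mathbf e'\rangle+\E\langle X,\bar\sM(\sA\mathbf e''-\mathbf b)\rangle.
\]
The second term is $O(\eta^{1/4})$, because $\op{\bar\sM}^2=O(\sqrt\eta/t)$ and $\E|\sA\mathbf e''-\mathbf b|^2=O(t)$. In the first term, $\bar\sM$ is generated from $\cF_g$ with independent randomness. By \eqref{eq:Xg} that term equals
\[
\E\langle\bar\sM,X_g\sA^\top\rangle+O(\eta^{1/4})=\E\fro{\bar\sM}^2+O(\eta^{1/4}).
\]
Also $\E\fro{\bar\sM}^2=(1-v)\E\fro{\sM}^2$. Summing \eqref{eq:pred} over $j$ and $g$, we obtain
\begin{equation}\label{eq:low}
\frac{d}{dv}G_T(\Theta_2,v)\ge\Gamma_T(v)-O(\eta^{1/4})\qquad(v\le\alpha u_0).
\end{equation}

\subsection{End of the Induction}
At $u=0$ no site is observed, so \eqref{eq:hyp} gives
\[
G_V(\Theta_1,0)\le G_V(\Theta_2,0)\le G_W(\Theta_2,0)+G_S(\Theta_2,0).
\]
Combine this with \eqref{eq:up}, \eqref{eq:IH} and \eqref{eq:low}, and use $\int_0^u\Gamma_T(\alpha v)dv\le\int_0^{\alpha u}\Gamma_T(v)dv$. For $u\le u_0$ we get
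\[
G_V(\Theta,u)\le G_V(\Theta_1,u)\le G_W(\Theta_2,\alpha u)+G_S(\Theta_2,\alpha u)+\epsilon/2+O(\eta^{1/4}).
\]
Choose $\eta$ so that the last term is at most $\epsilon/2$. By \eqref{eq:info}, $(P_k)$ holds with $\Lambda=(\frac12+2m\Lambda')e^{(m+1)/\eta}$. \hfill$\square$

\section{Proof of Theorems~\ref{thm:C}, \ref{thm:SC} and~\ref{thm:NC}}\label{app:main}
\subsection{Achievability Proof}
Fix $\sigma>0$, $\epsilon\in(0,1)$, and a mask $\varphi:\mathcal S^{k+1}\to\mathbb R^l$ with $\kappa(\varphi)\le R_K$, $\|\pi_\varphi\|\le1$ and $\beta(\varphi)>0$. Divide the block into $n'=\lfloor n/(kq+r)\rfloor$ frames of length $kq+r$, and leave any remaining slots silent. The integers $q$, and then $r$, are large and fixed.

\emph{Codebook Generation:} For every message, key value and frame, draw independent uniform sign vectors $U_{i,j}\in\{\pm1\}^l$, for $i\le r$ and $j\le q$. Call this array $U$.

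\emph{Encoding:} In the first $kq$ slots of a frame, send $0$ and record the states as $k$-tuples $\mathbf S_1,\dots,\mathbf S_q$. In the $i$th of the other $r$ slots, whose state we call $S_i$, send
\[
X_i=\frac{t}{\sqrt q}\sum_{j=1}^q\big\langle U_{i,j},\varphi(S_i,\mathbf S_j)\big\rangle,\qquad t^2=2(1-\epsilon)\sigma^2\sqrt{\delta/n}.
\]
This rule is causal, and it is strictly causal if $\varphi$ ignores its first argument.

The frames form a memoryless channel with input $U$. Given $U$, the likelihood ratio of either output against silence is a conditional expectation of a Gaussian likelihood ratio with shift $O(t)$. So the ratio and its inverse have bounded moments of all orders, and its Taylor expansion in $t$ holds in every $L^p$, $p<\infty$, of the silent law. The first-order coefficients are
\[
\ell_Y=\sum_i\E\Big[\frac{X_i}{t}h(S_i)N_i\,\Big|\,U,\mathbf Y^\circ\Big],\qquad\ell_Z=\sum_i\frac{N_i'}{\sigma}\,\E\Big[\frac{X_i}{t}\,\Big|\,U,\mathbf W\Big],
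\]
where $\mathbf Y^\circ$ and $\mathbf W$ cover the frame. Both average to zero over $U$. The signs remove all cross terms, so $\E\ell_Y^2=r\beta(\varphi)$ and $\E\ell_Z^2=r\kappa(\varphi)/\sigma^2$.

\emph{Decoding and Error Probability Analysis:} The information density of $U$ and the receiver's frame has mean $\frac12t^2r\beta(\varphi)+O(t^3)$ and variance $O(t^2)$. By Chebyshev's inequality, threshold decoding has vanishing error probability, averaged over codebooks, when
\[
\log|\mathcal M|=(1-\epsilon)\tfrac12n't^2r\beta(\varphi)+O(1).
\]
For large $r$ and $n$ this is at least $(1-\epsilon)^3\sigma^2\beta(\varphi)\sqrt{n\delta}$.

\emph{Covert Analysis:} Let $Q_t$ be the law of the warden's frame for uniform $U$. Its likelihood ratio against silence is
\[
1+\frac{t^2}{2\sigma^2}\sum_i(N_i'^2-1)\,\E[v_i|\mathbf W]+O(t^3),\qquad v_i=\frac1q\sum_j|\varphi(S_i,\mathbf S_j)|^2.
\]
As $q\to\infty$, $\E[v_i|\mathbf W]-\pi_\varphi(W_i)\to0$ in $L^2$. So for large $q$ and $n$,
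\[
n'\,\kld\big(Q_t\|Q_0^{\otimes(kq+r)}\big)\le\frac{nt^4}{4\sigma^4}(1+\epsilon)+O(nt^5)\le(1-\epsilon)\delta.
\]
Take $|\mathcal K|=\lfloor e^{R_K\sqrt{n\delta}}\rfloor$, and let $i_Z$ be the warden's information density over all frames. For $s\in(0,1]$, the standard resolvability bound \cite{Hayashi} gives, on average over codebooks,
\begin{equation}\label{eq:resolv}
\E\,\kld\big(P_{Z^n}\|Q_t^{\otimes n'}\big)\le\E\log\Big(1+\frac{e^{i_Z}}{|\mathcal M||\mathcal K|}\Big)\le\frac{\E e^{si_Z}}{s\,(|\mathcal M||\mathcal K|)^s}.
\end{equation}
The expansion above yields
\[
\log\E e^{si_Z}=n'\big[\tfrac12s(1+s)t^2\,\E\ell_Z^2+O(t^3)\big]\le s(1+s)R_K\sqrt{n\delta}+O(n^{1/4}).
\]
Since $\log|\mathcal M|$ is of order $\sqrt n$, the right side of \eqref{eq:resolv} vanishes for small $s$. The codebook average of $P_{Z^n}$ is $Q_t^{\otimes n'}$, so the two divergences add, and $\E\,\kld(P_{Z^n}\|Q_0^{\otimes n})\le(1-\epsilon)\delta+o(1)$. By Markov's inequality a fraction at least $\epsilon/2$ of the codebooks is covert, and one of these is reliable. Letting $\epsilon\to0$ and optimizing over $\varphi$ gives $L\ge\sigma^2\Phi(R_K)$ for every $\sigma$, in all three theorems.

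\subsection{Converse Proof}
Fix $\lambda$ and $\omega$ from Lemma~\ref{lem:dual}(b), using $\Phi_{\rm SC}$ for Theorems~\ref{thm:SC} and~\ref{thm:NC}. For causal CSI let $\cL=\cH$, and let $\bX_i\in\cL$ be the Shannon strategy at time $i$. It is a function of $(M,K,\Omega,S^{i-1})$, and $X_i=\bX_i(S_i)$. In the other two cases let $\cL\subset\cH$ be the constants, and let $\bX_i=X_i$. Define forms on $\cL$ by
\[
|g|_{\sF_Y}^2=\E\big[\E[g(S)h(S)N|Y^\circ]^2\big],\qquad|g|_{\sF_Z}^2=\E\big[\E[g(S)|W]^2\big],\qquad|g|_{\sF_\omega}^2=\E[\omega(W)g(S)^2].
\]
Applied to masks in $\cL\otimes\cH_0^{\otimes k}$, inequality \eqref{eq:dual} reads
\begin{equation}\label{eq:opineq}
\sF_Y\otimes\sC_{Y^\circ}^{\otimes k}\preceq\lambda\sF_Z\otimes\sC_W^{\otimes k}+\sF_\omega\otimes I\qquad(k\ge0).
\end{equation}

Fix $\epsilon\in(0,\frac12)$ and a small threshold $\theta\in(0,1)$. Let $\tilde\bX$ and $\tilde X$ be $\bX=(\bX_i)_i$ and $X=(X_i)_i$ with all values of modulus above $\theta$ set to zero. Put $\cE=2\sigma^2\sqrt{n\delta}$. We take limits in the order $n\to\infty$, $\sigma\to0$, $\theta\to0$, and $o(\cdot)$ refers to this iterated limit with $\epsilon$ fixed. Constants $c$ may depend on $\epsilon$, $\lambda$, $\omega$ and the model, but not on $n$, $\sigma$ or $\theta$.

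\subsubsection{Energy}
Let $\psi$ have mean zero under $Q_0$ and a moment generating function that is finite near $0$. The Donsker--Varadhan inequality gives $\sum_i\E\psi(Z_i)\le(\delta+n\log\E_{Q_0}e^{s\psi})/s$ for $s>0$. The best $s$ makes this asymptotic to $(2n\delta\,\E_{Q_0}\psi^2)^{1/2}$ as $n\to\infty$. Taking $\psi=z'^2-\sigma^2$ and $\psi=\omega(w)(z'^2-\sigma^2)$, we get
\begin{equation}\label{eq:energy}
\E|\bX|^2=\E|X|^2\le\cE+o(\cE),\qquad\E|\bX|_{\sF_\omega}^2\le\|\omega\|\cE+o(\cE).
\end{equation}
Now take for $\psi$ the centered version of $z'^2\mathbf 1\{|z'|>\theta/2\}$. Its mean given input $x$ is nonnegative, since $\psi$ is nondecreasing in $|z'|$. It is at least $x^2/2-\sigma^2\ge x^2/4$ if $|x|>\theta\ge2\sigma$. Also $\E_{Q_0}\psi^2/\sigma^4\to0$ as $\sigma\to0$. Hence
\begin{equation}\label{eq:large}
\theta^{-2}\,\E|\bX-\tilde\bX|^2=\theta^{-2}\,\E|X-\tilde X|^2=o(\cE).
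\end{equation}

\subsubsection{The Receiver's Information}
We claim that
\begin{equation}\label{eq:bob}
\mi(M,K;Y^n)\le\frac{1}{2(1-\epsilon)}\E\big|\E[\tilde\bX|M,K,Y^n]\big|_{\sF_Y}^2+o(\cE).
\end{equation}
Consider one channel use with a random strategy $\mathbf x$ that is independent of the state. The likelihood ratio of the output against $Y^\circ$ is $1+t_1+t_2$, where $1+t_1$ and $1+t_2$ are the ratios for the strategies $\tilde{\mathbf x}$ and $\mathbf x-\tilde{\mathbf x}$.

Let $\chi(t)=(1+t)\log(1+t)-t$. Let $\bar\chi(t)$ equal $\chi(t)$ for $t\ge0$ and $(t^2+|t|^3)/2$ for $t<0$. Then $\bar\chi$ is convex and $\bar\chi(t)\le(t^2+|t|^3)/2$. For $t\ge-1$ we have $\chi(t)\le\bar\chi(t)$ and $\bar\chi(t/\epsilon)\le c\chi(t)$. Hence
\[
\chi(t_1+t_2)\le(1-\epsilon)\bar\chi\Big(\frac{t_1}{1-\epsilon}\Big)+\epsilon\bar\chi\Big(\frac{t_2}{\epsilon}\Big)\le\frac{t_1^2}{2(1-\epsilon)}+c|t_1|^3+c\chi(t_2).
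\]
By convexity of divergence, $\E\chi(t_2)\le c\,\E|\mathbf x-\tilde{\mathbf x}|^2$. Expanding the Gaussian likelihood ratio shows that $t_1$ is within $c\,\E|\tilde{\mathbf x}|^2$ of $\E[(\E\tilde{\mathbf x})(S)h(S)N|Y^\circ]$ in $L^3$. So the divergence of the output from $Y^\circ$ is at most
\[
\frac{|\E\tilde{\mathbf x}|_{\sF_Y}^2}{2(1-\epsilon)}+c\theta\,\E|\tilde{\mathbf x}|^2+c\,\E|\mathbf x-\tilde{\mathbf x}|^2.
\]
For causal and strictly causal CSI, apply this bound to $Y_i$ given $(M,K,Y^{i-1})$. For Theorem~\ref{thm:NC}, note that $B^n$ is independent of $(M,K)$, and apply the bound with a trivial state to $Y_i'$ given $(M,K,B^n,Y'^{\,i-1})$. Sum over $i$, and enlarge the conditioning to $(M,K,Y^n)$ by Jensen's inequality. With \eqref{eq:energy} and \eqref{eq:large} this proves \eqref{eq:bob}. In particular, Fano's inequality gives $\log|\mathcal M|\le c\cE$.

\subsubsection{Simulating the Receiver}
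We express $Y^n$ through a memoryless observation of the states and a limited amount of side information. Let $p_x(y|s)$ be the density of $Y$ given input $x$ and state $s$. Cut a long interval into short ones, and form cells by pairing each short interval with a value of $B$. Let $V(v|s)$ be the probability that $Y^\circ$ lies in cell $v$, given $S=s$ and given that it lies in some cell. Let $\nu_v$ be the uniform density on cell $v$.

The channel $V$ is positive, and $\sC_V\to\sC_{Y^\circ}$ as the interval grows and the cells shrink. Since $\rho<1$, the convergence of $\sC_V^{\otimes k}$ is uniform in $k$. So by \eqref{eq:opineq} we can choose the cells so that \eqref{eq:hyp} holds with
\begin{equation}\label{eq:forms}
\sF_V=\sF_Y,\qquad\sF_W=\lambda\sF_Z,\qquad\sF_S=\sF_\omega+\epsilon I,
\end{equation}
and so that $\sum_vV(v|s)\nu_v\le(1+\epsilon/4)p_x(\cdot|s)$ for all $s$ and all small $|x|$.

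Let $\mu$ be the product of $\mathcal N(0,\frac12)$ and the uniform law on the values of $B$. Then $\mu\le c_1p_x(\cdot|s)$ for all $s$ and $|x|\le1$, with some constant $c_1\ge1$. Put $\gamma=\epsilon/(8c_1)$ and $u=1-\gamma$, and define $r_x$ by
\begin{equation}\label{eq:split}
p_x(\cdot|s)=\gamma\mu+(1-\gamma)\Big[\epsilon\,r_x(\cdot|s)+(1-\epsilon)\Big((1-u)\mu+u\sum_vV(v|s)\nu_v\Big)\Big].
\end{equation}
For $|x|\le\theta$ with $\theta$ small, the terms without $r_x$ add up to at most $(1-\epsilon/2)p_x$. So $r_x(\cdot|s)$ is a probability density with $r_x\ge p_x/2$. As $r_x-r_0$ is a fixed multiple of $p_x-p_0$, we have $\kld(r_x\|r_0)\le\int(r_x-r_0)^2/r_0\le cx^2$.

Let $\cA$ contain each time index independently with probability $\epsilon$, and put $\Theta_0=(M,K,\cA,S_\cA)$. Let $\Theta$ consist of the following variables, drawn independently given the inputs, the states and $\cA$.
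\begin{itemize}
\item For each $i$, a symbol $D_i$. If $|X_i|>\theta$, it is drawn from $p_{X_i}(\cdot|S_i)$. Otherwise it is drawn from $\mu$ with probability $\gamma$ and is blank with probability $1-\gamma$.
\item For each $i\in\cA$, a symbol $D_i'$ drawn from $r_{\tilde X_i}(\cdot|S_i)$.
\end{itemize}
Let $V[u]$ be an observation of the states outside $\cA$. Set $Y_i=D_i$ if $D_i$ is not blank. Otherwise set $Y_i=D_i'$ if $i\in\cA$, draw $Y_i$ from $\nu_{V_i}$ if $V[u]$ observes site $i$, and draw it from $\mu$ in the remaining case. By \eqref{eq:split}, $Y^n$ has the correct law given $(M,K,\Omega,S^n)$. Hence
\begin{equation}\label{eq:sim}
\E\big|\E[\tilde\bX|M,K,Y^n]\big|_{\sF_Y}^2\le\E\big|\E[\tilde\bX|\Theta_0,\Theta,V[u]]\big|_{\sF_Y}^2.
\end{equation}
Compare the conditional law of $\Theta$ with its law under zero input, which depends only on $\Theta_0$. A small input costs at most $cX_i^2$ in divergence, and a large one at most $c(1+X_i^2)$. By \eqref{eq:energy} and \eqref{eq:large}, $\mi(\Theta;\Omega,S^n|\Theta_0)\le c\cE$.

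Given $\Theta_0$, the states outside $\cA$ are i.i.d. Fix $u'\in(u,1)$. For each value $\vartheta$ of $\Theta_0$, apply Lemma~\ref{lem:main} to $\tilde\bX$, with the forms \eqref{eq:forms} and $\Delta=1+\mi(\Theta;\Omega,S^n|\Theta_0=\vartheta)$. Write $\Psi=(\Theta_0,\Theta,\Theta')$ and average over $\vartheta$. We obtain
\begin{equation}\label{eq:Psi}
\mi(\Psi;\Omega,S^n|\Theta_0)\le c\cE
\end{equation}
and, by \eqref{eq:sim} and \eqref{eq:energy},
\begin{equation}\label{eq:compare}
\E\big|\E[\tilde\bX|M,K,Y^n]\big|_{\sF_Y}^2\le\lambda\,\E\big|\E[\tilde\bX|\Psi,W[u']]\big|_{\sF_Z}^2+(\|\omega\|+2\epsilon)\cE+o(\cE).
\end{equation}
Reliability and covertness depend only on the two marginal channels. We may therefore take $Z^n$ independent of $\Psi$ given $(M,K,\Omega,S^n)$.

\subsubsection{The Warden's Information}
A law with mean $z$ has divergence at least $|z|^2/2\sigma^2$ from $\mathcal N(0,\sigma^2I)$. Apply this to $Z'^n$ given $(\Psi,W^n)$ and use the chain rule:
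\begin{align*}
\frac{\E|\E[X|\Psi,W^n]|^2}{2\sigma^2}\le{}&\kld(P_{Z^n}\|Q_0^{\otimes n})+\mi(Z'^n;M,K|W^n)\\
&+\mi(Z'^n;S_\cA|M,K,W^n,\cA)+\mi(Z'^n;\Psi|\Theta_0,W^n).
\end{align*}
The first two terms add up to at most $\delta+\log|\mathcal K|+c\cE$. The last is at most $c\cE$ by \eqref{eq:Psi}. The states are independent given $(M,K,W^n)$, so the third term is at most
\[
\epsilon\sum_i\mi(Z'^n;S_i|M,K,W^n,S^{i-1})=\epsilon\,\mi(Z'^n;S^n|M,K,W^n)\le\frac{\epsilon\,\E|X|^2}{2\sigma^2}.
\]
Multiply by $2\sigma^2$. The terms $2\sigma^2c\cE$ are $o(\cE)$: the side information is negligible on the scale of a strong warden. With \eqref{eq:large}, we get
\begin{equation}\label{eq:willie}
\E\big|\E[\tilde X|\Psi,W^n]\big|^2\le(R_K+\epsilon)\cE+o(\cE).
\end{equation}

\subsubsection{From Strategies to Inputs}
We claim that
\begin{equation}\label{eq:strat}
\E\big|\E[\tilde\bX|\Psi,W[u']]\big|_{\sF_Z}^2\le\E\big|\E[\tilde X|\Psi,W^n]\big|^2+\epsilon\cE+o(\cE).
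\end{equation}
When $\bX=X$ this is Jensen's inequality, so consider causal CSI. The indices in $\cA$ contribute at most $\epsilon\,\E|\bX|^2$ to the left side.

Condition on $\Theta_0$ and take $i\notin\cA$. Let $F_i$ be $(\Psi,W[u'])$ with site $i$ removed from $W[u']$, and put $d_i=\mi(S_i;F_i,\tilde\bX_i)$. Let $\mathcal U$ be the set of sites outside $\cA$ that $W[u']$ does not observe. Given $\mathcal U$, the chain rule shows that
\[
\sum_{i\in\mathcal U}\mi(S_i;\Psi,\Omega,S_{\mathcal U^c},S^{i-1})=\mi(S_{\mathcal U};\Psi|\Omega,S_{\mathcal U^c})\le\mi(\Psi;\Omega,S^n).
\]
Now $\tilde\bX_i$ is a function of $(\Omega,S^{i-1})$, and $i\in\mathcal U$ with probability $1-u'$, independently of $F_i$. Averaging over $\mathcal U$ and $\Theta_0$ and using \eqref{eq:Psi}, we get $\E\sum_{i\notin\cA}d_i\le c\cE$.

Let $P$ be the law of $(F_i,\tilde\bX_i,S_i,W_i)$. Let $P'$ be the law in which $(S_i,W_i)$ is replaced by an independent copy, so that $\kld(P\|P')=d_i$. Define
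\[
g=\E_P[\tilde\bX_i|F_i,W_i],\qquad g_0=\E_P[\tilde\bX_i|F_i],\qquad\xi=\sum_sQ_{S|W}(s|W_i)\,g_0(s),
\]
\[
\psi=\big(2\langle g,\sF_Z\tilde\bX_i\rangle-|g|_{\sF_Z}^2\big)-\big(2\xi\tilde\bX_i(S_i)-\xi^2\big).
\]
Under $P'$, the first bracket has mean at most $\E|g_0|_{\sF_Z}^2$, and the second has exactly this mean. So $\E_{P'}\psi\le0$. Under $P$, the mean of the first bracket is at least the $i$th term on the left of \eqref{eq:strat}. The mean of the second is at most $\E\big[\E[\tilde X_i|\Psi,W^n]^2\big]$. It therefore suffices to bound $\E_P\psi$.

We have $|\psi|\le6\theta^2$ and $\E_P\psi^2\le c\theta^2\E|\bX_i|^2$. Since $\int(\sqrt{dP}-\sqrt{dP'})^2\le d_i$, Cauchy--Schwarz gives
\[
\E_P\psi-\E_{P'}\psi\le2\sqrt{d_i\,\E_P\psi^2}+6\theta^2d_i.
\]
Summed over $i\notin\cA$ and averaged over $\Theta_0$, this is at most $c\theta\cE=o(\cE)$. This proves \eqref{eq:strat}.

\subsubsection{Combining the Bounds}
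Combine Fano's inequality with \eqref{eq:bob}, \eqref{eq:compare}, \eqref{eq:strat} and \eqref{eq:willie}. Since $\cE/2=\sigma^2\sqrt{n\delta}$,
\[
\limsup_{\sigma\to0}\frac{L(\sigma,R_K)}{\sigma^2}\le\frac{\lambda(R_K+2\epsilon)+\|\omega\|+2\epsilon}{1-\epsilon}.
\]
Let $\epsilon\to0$, and then let $\epsilon_0\to0$ in Lemma~\ref{lem:dual}(b). \hfill$\square$

\section{Proof of Theorem~\ref{thm:DP}}\label{app:DP}
Put $d=\sigma_b^2-(1-\rho^2)\sigma_w^2>0$. Then \eqref{eq:DPcap} equals $\frac12\log(1+\rho^2T/d)$.

\subsection{Achievability Proof}
Fix $v\in(0,T)$, and use frames of $q$ sub-blocks of length $r$. Let $\mathbf S_j$ be the states in sub-block $j$. A code symbol $U$ consists of independent vectors $\mathbf U_1\sim\mathcal N(0,TI)$ and $\mathbf U_j\sim\mathcal N(0,(T-v)I)$, and independent uniformly random orthogonal matrices $\mathsf O_j$, for $2\le j\le q$. The encoder causally chooses its inputs so that
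\[
\mathbf X_1+\mathbf S_1=\mathbf U_1,\qquad\mathbf X_j+\mathbf S_j=\mathbf U_j+\sqrt{v/T}\,\mathsf O_j\mathbf S_{j-1}\quad(j\ge2).
\]
For random $U$, the warden's frame has exactly the silent law.

Averaged over $U$, the output $\mathbf Y_j'$ depends on the states only through $|\mathbf S_{j-1}|$. Revealing the direction of $\mathsf O_j\mathbf S_{j-1}$ leaves a scalar Gaussian channel for this norm. Hence $\mi(\mathbf Y';\mathbf B)\le\frac q2\log(1+rT/\sigma_b^2)$ over the frame. Also $\mathbf Y'$ is i.i.d.\ Gaussian, and all outputs are jointly Gaussian given $U$. So as $q,r\to\infty$, the mutual informations per channel use between $U$ and the two observations tend to
\[
I_b(v)=\frac12\log\frac{T+\sigma_b^2}{\sigma_b^2+(1-\rho^2)v},\qquad I_w(v)=\frac12\log\frac{T+\sigma_w^2}{\sigma_w^2+v}.
\]
If $I_w(v)<R<I_b(v)$, a random code of rate $R$ over large frames is reliable, and it is covert by \eqref{eq:resolv} with $|\mathcal K|=1$ and small $s$. The function $e^{-2I_w(v)}-e^{-2I_b(v)}$ is affine in $v$, nonpositive at $0$ and positive at $T$. At its root $v^*$, both exponentials equal $d/(d+\rho^2T)$. Letting $v\downarrow v^*$ achieves \eqref{eq:DPcap}.

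\subsection{Converse Proof}
For an $n$-vector with conditional differential entropy $\mathsf h$, let $\mathsf N=e^{2\mathsf h/n}/(2\pi e)$ denote its conditional entropy power. Let $R$ be achievable and put $z=e^{-2R}$. Covertness forces $\frac1n\E|Z^n|^2\to T+\sigma_w^2$ and $\mathsf N(Z^n)\to T+\sigma_w^2$. Hence $\frac1n\E|Y'^n|^2\to T+\sigma_b^2$. From $\mi(M;Z^n)\le nR$ and Fano's inequality $nR\le\mi(M;Y'^n|B^n)+o(n)$, we get
\begin{equation}\label{eq:N}
\mathsf N(Z^n|M)\ge z(T+\sigma_w^2)-o(1),\qquad\mathsf N(Y'^n|B^n,M)\le z(T+\sigma_b^2)+o(1).
\end{equation}
The conditional entropy power inequality \cite{Bergmans} gives
\begin{align*}
\mathsf N(Y'^n|M)&\ge\mathsf N(Z^n|M)+\sigma_b^2-\sigma_w^2,\\
\mathsf N(B^n|Y'^n,M)&\ge\rho^2\,\mathsf N(S^n/\sqrt T\,|\,Y'^n,M)+1-\rho^2.
\end{align*}
Multiply the second inequality by $\mathsf N(Y'^n|M)$. Both $B^n$ and $S^n/\sqrt T$ are standard Gaussian and independent of $M$, so the chain rule turns it into
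\[
\mathsf N(Y'^n|B^n,M)\ge\rho^2\,\mathsf N(Y'^n|S^n,M)+(1-\rho^2)\,\mathsf N(Y'^n|M)\ge d+(1-\rho^2)\,\mathsf N(Z^n|M).
\]
The last step uses $\mathsf N(Y'^n|S^n,M)\ge\sigma_b^2$. With \eqref{eq:N} this yields $z(d+\rho^2T)\ge d$, which is the required bound. \hfill$\square$

\end{document}
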